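\documentclass{amsart}
\usepackage{amsmath, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Kg}{K_{\mathbf{g}}}
\newcommand{\lb}{\operatorname{lb}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Lower bounds for a sparse polynomial]
{Lower bounds for a sparse polynomial with relative error depending only on the number of terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Sparse polynomials, signomials, semidefinite programming, geometric programming}
\subjclass[2020]{Primary 90C23 Secondary 90C22, 41A17, 47A60}

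\begin{abstract}
Ghasemi and Marshall bound a polynomial from below on a basic closed semialgebraic set by geometric
programming. Their programs stay small for sparse polynomials of high degree in many variables, but the
relative error is unbounded, already for binomials. We show that small size is compatible with a
guarantee. Suppose $f$ has $t$ terms and degree at most $d$, and $K\subseteq\R^n$ is a compact set defined by
$m$ inequalities $\sum_i a_{li}x_i^d\le 1$, with $a_{li}\ge0$ and $d$ even. Explicit semidefinite programs of size
polynomial in $n,m,t$ and $\log d$ then give a lower bound for $f$ on $K$ with relative error $t^{O(\log t)}$,
independently of $n$, $m$, $d$ and the coefficients. Quasi-polynomial guarantees are also obtained for
constraints given by arbitrary sums of monomial squares, and for signomials on feasible sets of geometric
programs. The proofs rest on a dimension-free inequality for sums of exponentials of noncommuting symmetric
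matrices.
\end{abstract}

\maketitle

\section{Introduction}

Fix polynomials $f,g_1,\dots,g_m\in\R[x_1,\dots,x_n]$, assume that the set
\[
 \Kg:=\{\mathbf{x}\in\R^n : g_l(\mathbf{x})\ge0,\ l=1,\dots,m\}
\]
is compact, and write $f_*$ and $f^*$ for the minimum and the maximum of $f$ on it. Lasserre's hierarchy
\cite{Las} bounds $f_*$ from below, and much is now known about its accuracy \cite{BGH}. In degree $d$,
however, its first level already involves matrices of order $\binom{n+d/2}{n}$, no matter how few terms $f$ has.

Ghasemi and Marshall \cite{GM}, building on \cite{GLM} and \cite{GM12}, define a different bound
$s(f,\mathbf{g})$. On a product of hyperellipsoids it is the value of a geometric program whose size is governed
by $n$ and the number $t$ of terms of $f$; see also \cite{GM25}. They assess it numerically, through the length
of the interval that it certifies for the values of $f$. Accordingly, we define the \emph{relative error} of a
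method producing lower bounds $f_{\lb}\le f_*$ to be\footnote{In \cite[Remark 4.3 (10)]{GM} the denominator is
the length of the interval certified by Lasserre's bound. This is at least $f^*-f_*$, so an upper bound for our
$R$ is also one for theirs.}
\[
 R:=\frac{-(-f)_{\lb}-f_{\lb}}{f^*-f_*}.
\]
In particular $f_*-f_{\lb}\le(R-1)(f^*-f_*)$. In the experiments of \cite{GM}, the error is small when $t$ is
small. In the worst case it is not: for $t=2$ it can exceed $d/2$; see Example \ref{binomial}.

Many other bounds adapted to sparse polynomials have since been developed, among them those of \cite{CS},
\cite{DIW}, \cite{MCW} and \cite{WML}. Guarantees are available for multilinear polynomials on $[-1,1]^n$, where
Parseval's identity gives $R=O(\sqrt t)$, compare \cite{HV}; for polynomials of fixed degree, see
e.g.\ \cite{BCCF}; and under structural conditions on the way the variables interact \cite{Kh}. We know of no
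published method that, for unrestricted $n$ and $d$, uses programs of polynomial size and has relative error
bounded in terms of $t$.

Our purpose is to give such a method. Theorem \ref{main} shows that if
$g_l=1-\sum_i a_{li}x_i^d$, with $a_{li}\ge0$ and $d\ge\deg(f)$ even, then semidefinite programs of size
polynomial in $n,m,t,\log d$ achieve
\[
 R\le t^{C\log t},
\]
where $C$ is an absolute constant. This covers the hypercube, all products of hyperellipsoids, and their
intersections. A power of $t$ is unavoidable for efficient methods; see Remark \ref{remarks} (3). We do not know
whether a fixed power of $t$ can be attained.

Here is the approach. In logarithmic coordinates $f$ is a sum $\sum_j c_je^{y_j}$, with $y$ ranging over a convex
set $Y\subseteq\R^t$. A small semidefinite program can optimize over noncommuting analogues of the points of
$Y$, namely tuples of symmetric matrices $S_1,\dots,S_t$ with joint numerical range in $Y$. We prove that if
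$0\in Y\subseteq[-\Delta,\Delta]^t$, then
\[
 \Big\|\sum_{j=1}^t c_je^{S_j}\Big\|\le (t+\Delta)^{C\log t}\,\sup_{y\in Y}\Big|\sum_{j=1}^t c_je^{y_j}\Big|.
\]
The difficulty is cancellation: the $c_j$ can be arbitrarily large compared with the supremum, so the terms
cannot be estimated separately. Instead we take many copies of the problem and repeatedly average the arguments of
different copies. Each round costs a factor $t$ per copy, by a transfer matrix argument. After
$O(\log(t+\Delta))$ rounds, noncommutativity is worth at most a constant factor per copy.

Several of the ingredients have a history. The operator above is given by the Weyl functional calculus
\cite{And}, and a von Neumann inequality with a constant depending on the matrix size is proved in \cite{HRS}.
Coverings of graphs are used to study partition functions in \cite{Von}. The Gaussian integral at the end of Lemma
\ref{smooth} is a form of the Wills functional \cite{Vit}, and Lemma \ref{unbounded} uses Bochner's idea of
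subordination.

Section 2 collects known inequalities. The matrix inequality is Corollary \ref{matrices}. Theorems \ref{sdp} and
\ref{gp} apply it to signomials on polyhedra and on feasible sets of geometric programs, and Section 5 deduces the
bounds for polynomials. Theorem \ref{trivial} gives a guarantee for the bound of \cite{GM} itself, when $f$ has
degree at most two in each variable. Throughout, $t\ge2$ and $\|\phi\|_X:=\sup_X|\phi|$.

\section{Sums of exponentials}

We use two facts about real exponential sums in one variable. The first is stated in \cite{BES} in the variable
$e^s$.

\begin{thm}\label{known}
Let $g(s)=\sum_{j=1}^t c_je^{\lambda_js}$ with $c_j,\lambda_j\in\R$, and let $I=[a,b]$.

(1) \cite{BES} $\|g'\|_I\le\big(11\sum_j|\lambda_j|+128t^2/(b-a)\big)\|g\|_I$.

(2) \cite{BE} $|g'(s)|\le(2t-1)\|g\|_I/\min\{s-a,b-s\}$ for $a<s<b$.
\end{thm}

If $g$ is bounded on $[0,\infty)$, then letting $b\to\infty$ in (1) gives Newman's inequality
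\begin{equation}\label{newman}
 \|g'\|_{[0,\infty)}\le 11\sum_j|\lambda_j|\cdot\|g\|_{[0,\infty)}.
\end{equation}
For $\Delta\ge0$ put
\[
 \kappa:=44t\Delta+256t^2,\qquad L:=\lceil\log_2(2t^3\kappa^2)\rceil,\qquad \Gamma(t,\Delta):=e^3t^L.
\]
Thus $\Gamma(t,\Delta)\le(t+\Delta)^{C\log t}$.

\begin{lemma}\label{markov}
Let $\phi(u)=\sum_{j=1}^t c_je^{\ip{\alpha_j}{u}}$, and let $X$ be a convex set containing $0$ on which
$|\ip{\alpha_j}{u}|\le\Delta$ for all $j$. Then
$\|\partial_{v_1}\cdots\partial_{v_k}\phi\|_X\le\kappa^k\|\phi\|_X$ for all $v_1,\dots,v_k\in\conv(X\cup-X)$.
\end{lemma}

\begin{proof}
For $u,v\in X$, Theorem \ref{known} (1) on the segment from $u$ to $v$ gives
$|\partial_{v-u}\phi(u)|\le\frac\kappa2\|\phi\|_X$. Subtracting the case $v=0$ we get
$|\partial_v\phi(u)|\le\kappa\|\phi\|_X$. This extends to $v\in\conv(X\cup-X)$ by linearity. Since
$\partial_v\phi$ has the same exponents as $\phi$, the estimate can be iterated.
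\end{proof}

\section{The basic inequality}

In this section $Y\subseteq[-\Delta,\Delta]^t$ is a compact convex set containing $0$, and
$h_Y(\theta):=\max_{y\in Y}\ip{\theta}{y}$ is its support function. For $c\in\R^t$ put
$\|c\|_Y:=\max_{y\in Y}|\sum_jc_je^{y_j}|$. The standard basis of $\R^t$ is $\epsilon_1,\dots,\epsilon_t$.

\begin{thm}\label{basic}
If $E$ is an entire function on $\C^t$ with $|E(z)|\le\exp h_Y(\re z)$ for all $z$, then
\[
 \Big|\sum_{j=1}^t c_jE(\epsilon_j)\Big|\le\Gamma(t,\Delta)\,\|c\|_Y.
\]
\end{thm}

We begin by choosing coordinates. Let $V$ be the linear span of $Y$ and $r:=\dim V\le t$. By Liouville's theorem
$E$ is constant in the directions of the complexification of $V^\perp$. The case $r=0$ is therefore trivial, and
we assume $r\ge1$. By John's theorem there is a linear isomorphism $J:\R^r\to V$ such that $X:=J^{-1}Y$ satisfies
\[
 r^{-1/2}\mathbb{B}\subseteq\conv(X\cup-X)\subseteq\mathbb{B},
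\]
where $\mathbb{B}$ is the Euclidean unit ball. Then $E(z)=E_0(J^Tz)$, where $E_0$ is entire on $\C^r$ and
$|E_0(\lambda)|\le\exp h_X(\re\lambda)$. Put $\alpha_j:=J^T\epsilon_j$ and
$\phi(u):=\sum_jc_je^{\ip{\alpha_j}{u}}$, so that $E(\epsilon_j)=E_0(\alpha_j)$ and $\|\phi\|_X=\|c\|_Y$.
For $a,b\in\R^r$, Lemma \ref{markov} gives
$\|(\partial_a+i\partial_b)^k\phi\|_X\le(\kappa\sqrt r(|a|+|b|))^k\|\phi\|_X$. Hence, by Taylor's formula,
\begin{equation}\label{growth}
 |\phi(u+z)|\le e^{\beta|z|}\|\phi\|_X\quad\text{for }u\in X,\ z\in\C^r,\qquad\text{where }\beta:=\kappa\sqrt{2r}.
\end{equation}

Call an $M\times M$ matrix $A$ \emph{stochastic} if its entries are nonnegative and each row has sum $1$. For
such $A$ define
\[
 \sigma(A):=\frac1M\sum_{v,w}A_{vw}^2,\qquad
 Z(A):=\sum_{\mathbf{j}\in\{1,\dots,t\}^M}\ \prod_{v=1}^Mc_{j_v}\prod_{w=1}^ME_0\Big(\sum_{v=1}^MA_{vw}\alpha_{j_v}\Big).
\]
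The quantity to be estimated is $Z(A)$ for the $1\times1$ matrix $A=(1)$.

\begin{lemma}\label{lift}
Let $A$ be stochastic of order $M$, and let $0<\eta<1$. There is a stochastic matrix $A'$, of some order $M'$, with
\[
 \sigma(A')=\tfrac12\sigma(A)\quad\text{and}\quad |Z(A')|^{1/M'}\ge\frac\eta t\,|Z(A)|^{1/M}.
\]
\end{lemma}

\begin{proof}
For $q\ge2$ let $A_q$ be the matrix indexed by $\{1,\dots,M\}\times\mathbb{Z}/q\mathbb{Z}$ whose entry in row
$(v,k)$ and column $(w,k')$ is $A_{vw}/2$ if $k\in\{k',k'+1\}$, and $0$ otherwise. It is stochastic, and
$\sigma(A_q)=\sigma(A)/2$. Let $T$ be the matrix of order $t^M$ with entries
\[
 T_{\mathbf{j}\mathbf{j}'}:=\prod_vc_{j_v}\prod_wE_0\Big(\sum_vA_{vw}\frac{\alpha_{j_v}+\alpha_{j'_v}}2\Big).
\]
From the definitions, $\tr T=Z(A)$ and $\tr T^q=Z(A_q)$. The first identity shows that the spectral radius of $T$
is at least $|Z(A)|/t^M$. This spectral radius equals $\limsup_q|\tr T^q|^{1/q}$, because
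$\sum_{q\ge1}\tr(T^q)z^q$ is a rational function whose poles are exactly the reciprocals of the nonzero
eigenvalues of $T$. So $A'=A_q$ works for a suitable $q$.
\end{proof}

\begin{lemma}\label{smooth}
If $A$ is stochastic of order $M$ and $\sigma(A)\le(r\beta)^{-2}$, then $|Z(A)|^{1/M}\le e^3\|\phi\|_X$.
\end{lemma}

\begin{proof}
Put $N:=rM$, $\mathbf{X}:=X^M\subseteq\R^N$ and $B:=A\otimes I_r$. Define entire functions on $\C^N=(\C^r)^M$ by
\[
 \mathbf{E}(\lambda):=\prod_wE_0(\lambda_w),\qquad F(u):=\prod_v\phi((Bu)_v).
\]
Then $|\mathbf{E}(\lambda)|\le\exp h_{\mathbf{X}}(\re\lambda)$. Expanding the product shows that
\[
 F(u)=\sum_{\mathbf{j}}c_{\mathbf{j}}e^{\ip{\gamma_{\mathbf{j}}}{u}}\quad\text{and}\quad
 Z(A)=\sum_{\mathbf{j}}c_{\mathbf{j}}\mathbf{E}(\gamma_{\mathbf{j}}),
\]
where $c_{\mathbf{j}}=\prod_vc_{j_v}$ and $(\gamma_{\mathbf{j}})_w=\sum_vA_{vw}\alpha_{j_v}$. Since $X$ is convex,
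$B\mathbf{X}\subseteq\mathbf{X}$. So (\ref{growth}) and the inequality $s\le1+s^2/4$ give
\begin{equation}\label{Fbound}
 |F(u+z)|\le(e\|\phi\|_X)^M\exp(\beta^2|Bz|^2/4)\quad\text{for }u\in\mathbf{X},\ z\in\C^N.
\end{equation}

Next we represent $\mathbf{E}$, up to a Gaussian factor, as the Laplace transform of a density. Let
\[
 P:=r^{-1}I+\beta^2B^TB,\qquad H(\lambda):=\mathbf{E}(\lambda)\exp(\tfrac12\lambda^TP^{-1}\lambda).
\]
For $\theta,\xi\in\R^N$ we have
$|H(\theta+i\xi)|\le\exp(h_{\mathbf{X}}(\theta)+\frac12\theta^TP^{-1}\theta-\frac12\xi^TP^{-1}\xi)$.
By Cauchy's theorem, the integral
\[
 \mu(x):=(2\pi)^{-N}\int_{\R^N}H(\theta+i\xi)\,e^{-(\theta+i\xi)^Tx}\,d\xi\qquad(x\in\R^N)
\]
does not depend on $\theta$. Given $x$, let $u_x\in\mathbf{X}$ minimize $(x-u)^TP(x-u)$, and take
$\theta=P(x-u_x)$. The optimality condition says that $h_{\mathbf{X}}(\theta)=\ip{\theta}{u_x}$, and we obtain
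\begin{equation}\label{density}
 |\mu(x)|\le(2\pi)^{-N/2}(\det P)^{1/2}\exp\big(-\tfrac12(x-u_x)^TP(x-u_x)\big).
\end{equation}
In particular $\mu$ has Gaussian decay, and Fourier inversion gives
$\int\mu(x)e^{\ip{\theta}{x}}dx=H(\theta)$ for all real $\theta$.

Let $\zeta$ be a centered Gaussian vector in $\R^N$ with covariance $P^{-1}$. Since
$\mathbb{E}\,e^{i\ip{\theta}{\zeta}}=\exp(-\frac12\theta^TP^{-1}\theta)$, we have, term by term,
\[
 Z(A)=\int_{\R^N}\mu(x)\,\mathbb{E}\,F(x+i\zeta)\,dx.
\]
We apply (\ref{density}), and (\ref{Fbound}) with $u=u_x$ and $z=x-u_x+i\zeta$, noting that
$|Bz|^2=|B(x-u_x)|^2+|B\zeta|^2$. Because $P-\frac12\beta^2B^TB\succeq r^{-1}I$,
\[
 -\tfrac12(x-u_x)^TP(x-u_x)+\tfrac14\beta^2|B(x-u_x)|^2\le-\frac{\dist(x,\mathbf{X})^2}{2r}
\]
and
\[
 \mathbb{E}\exp(\beta^2|B\zeta|^2/4)=\Big(\frac{\det P}{\det(P-\frac12\beta^2B^TB)}\Big)^{1/2}\le\det(rP)^{1/2}.
\]
The remaining integral factors over the $M$ blocks, so
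\[
 |Z(A)|\le(e\|\phi\|_X)^M\det(rP)\Big[(2\pi r)^{-r/2}\int_{\R^r}e^{-\dist(x,X)^2/(2r)}dx\Big]^M.
\]
As $X\subseteq\mathbb{B}$, we have $|x|^2\le(\dist(x,X)+1)^2\le(1+\frac1r)\dist(x,X)^2+r+1$. Hence the bracket
is at most $e^{1/2}(1+\frac1r)^{r/2}\le e$. Finally,
\[
 \det(rP)=\det(I+r\beta^2B^TB)\le\exp(r\beta^2\tr B^TB)=\exp(r^2\beta^2\sigma(A)M)\le e^M. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{basic}]
Apply Lemma \ref{lift} $L$ times, starting from the matrix $(1)$. This produces a stochastic matrix $A$, of some
order $M$, with
\[
 \sigma(A)=2^{-L}\le(r\beta)^{-2}\quad\text{and}\quad|Z(A)|^{1/M}\ge(\eta/t)^L\Big|\sum_jc_jE(\epsilon_j)\Big|.
\]
Now use Lemma \ref{smooth} and let $\eta\to1$.
\end{proof}

\begin{cor}\label{matrices}
Let $S_1,\dots,S_t$ be real symmetric matrices, of any order, such that
$(\ip{S_1\xi}{\xi},\dots,\ip{S_t\xi}{\xi})\in Y$ for every real unit vector $\xi$. Then

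(1) $\|\sum_jc_je^{S_j}\|\le\Gamma(t,\Delta)\|c\|_Y$, and

(2) $\|\sum_jc_j\sum_{k>\ell}S_j^k/k!\|\le\frac12\|c\|_Y$ for every integer $\ell\ge6t^2\kappa$.
\end{cor}

\begin{proof}
(1) For real symmetric $S,S'$ one has $\|e^{S+iS'}\|\le e^{\lambda_{\max}(S)}$, as is seen by differentiating
$|e^{s(S+iS')}\xi|^2$ in $s$. Also $\lambda_{\max}(\sum_j\theta_jS_j)\le h_Y(\theta)$ for real $\theta$. So
Theorem \ref{basic} applies to $E(z)=\xi'^T\exp(\sum_jz_jS_j)\xi$, for all real unit vectors $\xi,\xi'$.

(2) Use the coordinates chosen above. Since $\sum_j\theta_jS_j=0$ for $\theta\in V^\perp$, we can write
$S_j=\sum_{i=1}^r\alpha_{ji}U_i$ with symmetric $U_i$. Their joint numerical range lies in $X$, so $\|U_i\|\le1$.
Now
\[
 \sum_jc_jS_j^k=\sum_{i_1,\dots,i_k}\partial_{i_1}\cdots\partial_{i_k}\phi(0)\,U_{i_1}\cdots U_{i_k},
\]
which has norm at most $(r^{3/2}\kappa)^k\|c\|_Y$ by Lemma \ref{markov}. For $k>\ell$ we have
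$(r^{3/2}\kappa)^k/k!\le(et^2\kappa/k)^k\le2^{-k}$.
\end{proof}

\section{Relaxation to a semidefinite program}

Let $\phi(u)=\sum_{j=1}^tc_je^{\ip{\alpha_j}{u}}$ be a signomial on $\R^n$, and consider a polyhedron
\[
 X=\{u\in\R^n: b_l-\ip{a_l}{u}\ge0,\ l=1,\dots,m\}.
\]
Assume that the image $Y$ of $X$ under $u\mapsto(\ip{\alpha_j}{u})_j$ contains $0$ and lies in
$[-\Delta,\Delta]^t$. Put $\ell:=\lceil6t^2\kappa\rceil$ and $\mathcal{I}:=\{1,\dots,t\}\times\{0,\dots,\ell\}$,
and define $\mathbf{q}\in\R^{\mathcal{I}}$ by $q_{(j,k)}:=c_j/k!$. The relaxation is
\begin{equation}\label{program}
\left\{
\begin{array}{lll}
 \text{Maximize} & \mathbf{q}^TG_0\mathbf{q} & \\[2pt]
 \text{s.t.} & G_0\succeq0,\quad b_lG_0-\sum_ia_{li}G_i\succeq0, & l=1,\dots,m\\[2pt]
 & G_0[(j,0),(j',0)]=1, & j,j'\le t\\[2pt]
 & G_0[(j,k+1),\iota]=\sum_i\alpha_{ji}G_i[(j,k),\iota], & j\le t,\ k<\ell,\ \iota\in\mathcal{I},
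\end{array}\right.
\end{equation}
the unknowns being symmetric matrices $G_0,\dots,G_n$ indexed by $\mathcal{I}$. It is a moment relaxation in the
manner of \cite{Las}, in which only the pure powers $\ip{\alpha_j}{u}^k$ are kept in the basis. Its size is
polynomial in $n,m,t$ and $\Delta$.

\begin{thm}\label{sdp}
Let $\nu$ be twice the square root of the optimal value of (\ref{program}). Then
$\|\phi\|_X\le\nu\le3\Gamma(t,\Delta)\|\phi\|_X$.
\end{thm}

\begin{proof}
For $u\in X$ let $\mathbf{z}:=(\ip{\alpha_j}{u}^k)_{(j,k)\in\mathcal{I}}$. The matrices
$G_0=\mathbf{z}\mathbf{z}^T$, $G_i=u_i\mathbf{z}\mathbf{z}^T$ are feasible, with objective value
$(\mathbf{q}^T\mathbf{z})^2$. Corollary \ref{matrices} (2), for matrices of order $1$, gives
$|\mathbf{q}^T\mathbf{z}-\phi(u)|\le\frac12\|\phi\|_X$. This proves the first inequality.

Now let $G_0,\dots,G_n$ be any feasible point. Write $G_0$ as the Gram matrix of vectors $\xi_\iota$,
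$\iota\in\mathcal{I}$, spanning a Euclidean space, and put $H_j:=\sum_i\alpha_{ji}G_i$. By Farkas' lemma,
$\Delta\pm\ip{\alpha_j}{u}$ is a nonnegative combination of $1$ and the $b_l-\ip{a_l}{u}$. So
$\Delta G_0\pm H_j\succeq0$, and $\ker G_0\subseteq\ker H_j$. There are therefore symmetric operators $S_j$ with
$\ip{S_j\xi_\iota}{\xi_{\iota'}}=H_j[\iota,\iota']$.

If $\xi=\sum_\iota z_\iota\xi_\iota$ is a unit vector, then $u:=(\mathbf{z}^TG_i\mathbf{z})_{i=1}^n$ lies in $X$,
and $\ip{S_j\xi}{\xi}=\ip{\alpha_j}{u}$. So Corollary \ref{matrices} applies to the $S_j$. The linear constraints
of (\ref{program}) say that the $\xi_{(j,0)}$ are all equal to one unit vector $\xi_0$, and that
$\xi_{(j,k+1)}=S_j\xi_{(j,k)}$. Consequently
\[
 (\mathbf{q}^TG_0\mathbf{q})^{1/2}=\Big|\sum_jc_j\sum_{k\le\ell}\frac{S_j^k}{k!}\xi_0\Big|
 \le\big(\Gamma(t,\Delta)+\tfrac12\big)\|\phi\|_X. \qedhere
\]
\end{proof}

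Posynomial constraints can be added, at the cost of a constant factor and of doubling $\Delta$.

\begin{thm}\label{gp}
Let $X=\{u\in\Pi:\psi_l(u)\le1,\ l=1,\dots,m\}$, where $\Pi$ is a polyhedron containing $0$ and each $\psi_l$ is
a sum of at most $s$ exponentials of affine functions. Suppose that $\psi_l(0)\le e^{-\rho}$ for all $l$, where
$\rho>0$, and that $|\ip{\alpha_j}{u}|\le\Delta$ on $X$ for all $j$. Then an explicit semidefinite program yields a
number $\nu$ with
\[
 \|\phi\|_X\le\nu\le3e\,\Gamma(t,2\Delta)\|\phi\|_X.
\]
Its size is polynomial in $n,m,s,t,\Delta,1/\rho$ and the number of inequalities defining $\Pi$.
\end{thm}

\begin{proof}
Put $Q:=\lceil s\kappa/\rho\rceil$. For each term $e^{\lambda(u)}$ of each $\psi_l$ introduce a variable $z$,
subject to
\[
 z\ge0,\qquad z\ge\tau(1+\lambda(u)-\log\tau)\quad\text{for }\tau=\tfrac1Q,\tfrac2Q,\dots,\tfrac{Q+1}Q.
\]
Require also that $u\in\Pi$ and that, for each $l$, the variables belonging to $\psi_l$ have sum at most $1$. This
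defines a polyhedron $\tilde X$. Its projection to $\R^n$ contains $X$, as one sees by taking $z=e^{\lambda(u)}$.

On $\tilde X$ we have $e^{\lambda(u)}\le z+1/Q$. This is clear if $e^{\lambda(u)}<1/Q$. Otherwise let $\tau$ be
the largest grid value not exceeding $e^{\lambda(u)}$. Then $\tau\le z\le1$, so $\tau$ is not the last grid value
and $e^{\lambda(u)}<\tau+1/Q$.

Thus $\log\psi_l(u)\le s/Q\le\rho/\kappa$ on $\tilde X$. Since $\log\psi_l$ is convex, the point
$u':=\kappa u/(\kappa+1)$ lies in $X$. As $u=u'+u'/\kappa$, we get $|\ip{\alpha_j}{u}|\le2\Delta$ and, by Lemma
\ref{markov} and Taylor's formula, $|\phi(u)|\le e\|\phi\|_X$. Apply Theorem \ref{sdp} to $\tilde X$.
\end{proof}

\section{The lower bound on $\Kg$}

In logarithmic coordinates the sets $\Kg$ are unbounded, and simply truncating them would make $\Delta$ grow with
the degree. The next lemma avoids this. It replaces a displacement in an unbounded direction by a Poisson number of
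steps, which keeps the function a sum of $t$ exponentials. Inequalities between vectors are meant coordinatewise,
and $\mathbf{1}:=(1,\dots,1)$.

\begin{lemma}\label{unbounded}
Let $W=\{w\in[0,\infty)^n:\psi_l(w)\le1,\ l=1,\dots,m\}$ be compact, where the $\psi_l$ are polynomials with
nonnegative coefficients, at most $s$ terms, and $\psi_l(\mathbf{1})\le\frac12$. Let
$p(w)=\sum_{j=1}^tc_jw^{\alpha_j}$, where $\alpha_j\in\frac1d\mathbb{N}^n$ and $\sum_i\alpha_{ji}\le D$ for positive
integers $d,D$. Put $\delta:=1/(88tD)$. Suppose $0<\tau\le1$ and $\Delta_0$ are such that

(a) for each $w\in W$ there is $w'\in W$ with $w'\ge(1-\delta)w$ and $w'\ge\tau\mathbf{1}$;

(b) $|\log w^{\alpha_j}|\le\Delta_0$ for all $j$ and all $w\in W$ with $w\ge\tau\mathbf{1}$.

\noindent
Then an explicit semidefinite program of size polynomial in $n,m,s,t,\Delta_0$ and $\log(dD)$ yields a number
$\nu(p)$ with
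\[
 \|p\|_W\le\nu(p)\le6e\,\Gamma(t,2\Delta_0+2^{12}t^5)\,\|p\|_W.
\]
\end{lemma}

\begin{proof}
Let $\phi(u):=p(e^{u_1},\dots,e^{u_n})$ and $X_0:=\{u:e^u\in W,\ e^u\ge\tau\mathbf{1}\}$. Put
\[
 s_0:=\frac1{88t^2D},\quad s_1:=16td^3D^2,\quad B:=2^{10}t^4,\quad
 \mathcal{H}:=\Big\{\frac{2^ks_0}B:0\le k\le\log_2\frac{s_1}{s_0}\Big\}.
\]
Introduce variables $\theta_{ih}$, for $i\le n$ and $h\in\mathcal{H}$, and define
\[
 \Phi(u,\theta):=\sum_{j=1}^tc_j\exp\Big(\ip{\alpha_j}{u}+\sum_{i,h}\theta_{ih}(e^{-h\alpha_{ji}}-1)\Big)
\]
on the set $X:=\{(u,\theta):u\in X_0,\ \theta\ge0,\ \sum\theta_{ih}\le2tB\}$. Theorem \ref{gp} applies to $\Phi$
and $X$, with $\rho=\log2$ and $\Delta=\Delta_0+2tB$. We let $\nu(p)$ be twice the number it yields. It remains to
prove
\begin{equation}\label{compare}
 \tfrac12\|p\|_W\le\|\Phi\|_X\le\|p\|_W.
\end{equation}

For $u\in X_0$ and $v\ge0$ we have $e^{u-v}\in W$. Let $P_{ih}$ be independent Poisson variables with means
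$\theta_{ih}$, and let $V_i:=\sum_hhP_{ih}$. Then
\begin{equation}\label{poisson}
 \Phi(u,\theta)=\mathbb{E}\,\phi(u-V),
\end{equation}
which gives the second inequality in (\ref{compare}).

For the first we may assume $\|p\|_W=1$. Applying (\ref{newman}) to $s\mapsto p(e^{-s}w)$ shows that
$|p((1-\delta)w)-p(w)|\le22tD\delta=\frac14$ for $w\in W$. By (a) and continuity, it follows that
\begin{equation}\label{threequarters}
 \sup\{|\phi(u-v)|:u\in X_0,\ v\ge0\}\ge\tfrac34.
\end{equation}
Fix $u\in X_0$ and $v\ge0$. The value $\phi(u-v)$ depends on $v$ only through $(\ip{\alpha_j}{v})_j\in\R^t$. By
Carath\'eodory's theorem for cones, we may assume that $v$ has at most $t$ nonzero coordinates.

We will modify these coordinates one at a time. Let $g(s)$ be $\phi(u-v)$ as a function of $s=v_i$, the other
coordinates of $v$ having any fixed nonnegative values. Then $|g|\le1$ on $[0,\infty)$, and:
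\begin{itemize}
\item[(i)] $|g(s)-g(0)|\le11tDs_0=\frac1{8t}$ for $s\le s_0$, by (\ref{newman}).
\item[(ii)] $|g(s)-g(s_1)|\le2(dD)^2e^{-s_1/d}\le\frac1{8t}$ for $s\ge s_1$. This is Markov's inequality, $g$
being a polynomial of degree at most $dD$ in $e^{-s/d}\in(0,1]$.
\item[(iii)] $|g(s')-g(s)|\le4t|s'/s-1|$ for $s>0$, $s'\ge0$. For $s'\ge s/2$ this holds because
$|g'(x)|\le2t/x$, by Theorem \ref{known} (2) on $[0,2x]$. For $s'<s/2$ the right side is at least $2$.
\end{itemize}
By (i) and (ii), we can move all coordinates of $v$ into $\{0\}\cup[s_0,s_1]$, changing $\phi(u-v)$ by at most
$\frac18$. For each $i$ with $v_i\ne0$ there is then $h\in\mathcal{H}$ with $B\le v_i/h\le2B$. Put
$\theta_{ih}:=v_i/h$ for one such $h$, and let all other coordinates of $\theta$ be $0$. Then $(u,\theta)\in X$,
and $\mathbb{E}|V_i/v_i-1|\le B^{-1/2}$ whenever $v_i\neq0$. By (\ref{poisson}) and (iii),
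\[
 |\Phi(u,\theta)-\phi(u-v)|\le4t^2B^{-1/2}=\tfrac18.
\]
Together with (\ref{threequarters}), this gives $\|\Phi\|_X\ge\frac12$.
\end{proof}

\begin{thm}\label{main}
Let $f$ be a nonconstant polynomial with at most $t$ nonconstant terms, and let $\Kg$ be compact. In each of the
following cases, at most $t$ explicit semidefinite programs yield a lower bound $f_{\lb}$ for $f$ on $\Kg$, with
size and relative error as stated. Here $C$ is an absolute constant.

(1) If $g_l=1-\sum_ia_{li}x_i^d$ for $l=1,\dots,m$, where $a_{li}\ge0$ and $d\ge\deg(f)$ is even, then the size is
polynomial in $n,m,t,\log d$, and
\[
 R\le t^{C\log t}.
\]

(2) If $\Kg\subseteq[-1,1]^n$ and each $1-g_l$ is a nonnegative combination of at most $s$ squares of nonconstant
monomials, with coefficients of sum at most $b$, where $b\ge2$, then the size is polynomial in
$n,m,s,t,\deg(f),\log b$, and
\[
 R\le(t\deg(f)\log_2b)^{C\log t}.
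\]
\end{thm}

\begin{proof}
In case (2) put $d:=2$. In both cases the substitution $w_i=x_i^d$ maps $\Kg$ onto a compact set
$W=\{w\ge0:\psi_l(w)\le1\}$, where the $\psi_l$ have nonnegative coefficients and no constant term.

Group the terms of $f-f(0)$ by the parities of their exponents, say $f-f(0)=\sum_\varepsilon f_\varepsilon$. There
are at most $t$ groups. Dividing the exponents of $f_\varepsilon$ by $d$ gives a function $p_\varepsilon$ with
$|f_\varepsilon(\mathbf{x})|=|p_\varepsilon(w)|$. The set $\Kg$ contains $0$ and is invariant under sign changes,
and $f_\varepsilon$ is a signed average of $f-f(0)$ over sign changes. Hence $\|p_\varepsilon\|_W\le f^*-f_*$.
We verify below that Lemma \ref{unbounded} applies to each $p=p_\varepsilon$ after a rescaling of the variables.
Granting this,
\[
 f_{\lb}:=f(0)-\sum_\varepsilon\nu(p_\varepsilon)
\]
is a lower bound for $f$. The numbers $\nu(p_\varepsilon)$ are the same for $-f$, so
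\[
 R\le12e\,t\,\Gamma(t,2\Delta_0+2^{12}t^5).
\]

(1) Take $D=1$. Variables not occurring in $p$ can be set to $0$ and deleted, so we may assume that the sum
$\omega$ of the exponents $\alpha_j$ of $p$ has positive coordinates. Let $\bar w$ maximize the monomial
$w^\omega$ on the polytope $W$. This is a geometric program, and $\bar w>0$. Rescale so that
$\bar w=2\cdot\mathbf{1}$. Then $\psi_l(\mathbf{1})\le\frac12$, and (a) holds with $\tau=\delta$ and
$w'=(1-\delta)w+\delta\mathbf{1}$. Optimality of $\bar w$ gives
$\sum_i\omega_iw_i\le2\sum_i\omega_i\le2t$ on $W$. For $w\in W$ with $w\ge\delta\mathbf{1}$ we therefore have
\[
 -\log(88t)\le\log w^{\alpha_j}\le\sum_i\alpha_{ji}w_i\le2t.
\]
So (b) holds with $\Delta_0=5t$.

(2) Take $D=\deg(f)$. For $w\in W$ put $w_i':=\max\{(1-\delta)w_i,\delta/b\}$. As $W\subseteq[0,1]^n$, a monomial
involving a coordinate $w_i'=\delta/b$ is at most $\delta/b$ at $w'$. Hence
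$\psi_l(w')\le(1-\delta)\psi_l(w)+\delta\le1$, so $w'\in W$. Also $\psi_l(\frac1{2b}\mathbf{1})\le\frac12$. In the
rescaled variables $2bw$, conditions (a) and (b) thus hold with $\tau=2\delta$ and $\Delta_0=D\log(b/\delta)$.
\end{proof}

\begin{rem}\label{remarks} \

(1) Part (1) includes all the sets of \cite[Remark 4.3 (3), (4), (6)]{GM}. Part (2) includes the Euclidean ball,
for $f$ of any degree, as well as nonconvex sets. One can always replace $f_{\lb}$ by
$\max\{f_{\lb},s(f,\mathbf{g})\}$, which keeps the guarantee.

(2) By ``explicit'' we mean that the data of the programs are obtained by polynomially many arithmetic operations,
exponentials and logarithms, after solving at most $t$ geometric programs for the points $\bar w$. This matters:
John's theorem shows that some Euclidean norm on the span of the given monomials is within $\sqrt t$ of the
supremum norm, but it does not produce one. We have not analyzed rounding errors or bit complexity. The
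polynomials bounding the size have large degree, and no claim of practical efficiency is made.

(3) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time method achieves $R\le t^{1/2-\eta}$ on
$[-1,1]^n$ for a fixed $\eta>0$. The argument follows \cite{HV}. By \cite{Has}, for each $\delta>0$ it is NP-hard
to tell whether an average $q$ of monomials $\pm x_ix_jx_k$ has maximum at least $1-\delta$ or at most $\delta$ on
$\{\pm1\}^n$. Let $r$ be an odd integer close to $\log n$, and let $f$ be the average of
$t=\lceil10n\delta^{-2r}\rceil$ independent random terms of $q^r$, reduced modulo $x_i^2=1$. By Hoeffding's
inequality, with high probability $|f-q^r|\le\delta^r$ on $\{\pm1\}^n$. Since $f$ is odd and multilinear, $f^*-f_*$
is at least $2((1-\delta)^r-\delta^r)$ in the first case and at most $4\delta^r$ in the second. For small $\delta$
and large $n$ the ratio exceeds $t^{1/2-\eta}$.
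\end{rem}

\section{The trivial bound on $[-1,1]^n$}

Take $\mathbf{g}=(1-x_1^d,\dots,1-x_n^d)$, with $d\ge\max\{2,\deg(f)\}$ even. The trivial bound $f_{\tr}$ is
$f(0)-\sum|f_\alpha|$, the sum being over the nonconstant terms $f_\alpha\mathbf{x}^\alpha$ that are not squares.
By \cite[Theorem 6.1]{GM}, $s(f,\mathbf{g})\ge f_{\tr}$, with equality if no $x_i^d$ has a positive coefficient
in $f$.

\begin{exm}\label{binomial}
Let $n=1$, $d\ge4$ and $f=x^{d-2}-x^d$. Then $f_*=0$ and $f^*\le2/d$, whereas $s(f,\mathbf{g})=f_{\tr}=-1$. So the
relative error of $s(f,\mathbf{g})$ exceeds $d/2$. That of $f_{\lb}$ is bounded independently of $d$.
\end{exm}

Theorem \ref{basic} shows that large total degree alone cannot cause such behaviour.

\begin{thm}\label{trivial}
Suppose $f$ has at most $t$ nonconstant terms, and degree at most $2$ in each variable. Then
$|f_\alpha|\le5\Gamma(t,t^3)(f^*-f_*)$ for all $\alpha\ne0$. Consequently $f_{\tr}$ and $s(f,\mathbf{g})$ have
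relative error at most $t^{C\log t}$.
\end{thm}

\begin{proof}
Fix $\alpha\ne0$. Keep only the terms of $f-f(0)$ whose exponents are congruent to $\alpha$ modulo $2$. Set $x_i=0$
where $\alpha_i=0$ and $x_i=1$ where $\alpha_i=1$, and put $w_i=x_i^2$ for the remaining $i$. The result is a
multilinear polynomial in the $w_i$, bounded by $f^*-f_*$ on the unit cube, in which the product of all the
variables has coefficient $f_\alpha$. For each other term choose a variable that it omits, and set all unchosen
variables to $1$. We obtain $p(w)=\sum_jc_jw^{\alpha_j}$ with the same properties, in $k\le t$ variables.

Consider the entire function
\[
 \chi(\lambda):=\frac{\lambda}{\lambda+1/t}\cdot\frac{1-e^{-t^2\lambda-t}}{1+e^{-t}}.
\]
For $\re\lambda\ge0$ we have $|\chi(\lambda)|\le1$. The function $\chi(\lambda)e^{t^2\lambda}$ is bounded on the
left half-plane and has modulus at most $1$ on its boundary, hence throughout. So
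$|\chi(\lambda)|\le\exp(t^2\max\{0,-\re\lambda\})$. Moreover $\chi(0)=0$ and
\[
 \chi(1)^k\ge\chi(1)^t\ge e^{-1}(1-e^{-2})e^{-1/e}>\tfrac15.
\]
Let $Y\subseteq[-t^3,0]^t$ be the image of $[-t^2,0]^k$ under $u\mapsto(\ip{\alpha_j}{u})_j$, and let
$E(z):=\prod_{i=1}^k\chi(\sum_jz_j\alpha_{ji})$. Then $|E(z)|\le\exp h_Y(\re z)$ and
$\sum_jc_jE(\epsilon_j)=\chi(1)^kf_\alpha$, so Theorem \ref{basic} gives the first assertion. The second follows,
since $-(-f)_{\tr}-f_{\tr}\le2\sum_{\alpha\ne0}|f_\alpha|$.
\end{proof}

\begin{rem} \

(1) In particular, a multilinear polynomial with $t$ terms that is bounded by $1$ on $\{0,1\}^n$ has coefficients
of size at most $t^{O(\log t)}$. For Boolean-valued polynomials, a bound of the form $n^{(\log t)^{O(1)}}$ is given
in \cite{KLMY}.

(2) Let $\mu$ be the M\"obius function of a lattice with $t$ elements and least element $\hat0$. The polynomial
$\sum_a\mu(\hat0,a)\prod_{b\not\ge a}w_b$ takes only the values $0$ and $1$ at the vertices of the cube. Indeed,
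the surviving terms are those for which $a$ is below the meet of $\{b:w_b=0\}$. For the lattice of subspaces of
$\mathbb{F}_2^k$, one coefficient has modulus $2^{k(k-1)/2}=t^{2-o(1)}$. So the constant in Theorem \ref{basic},
for $\Delta=t^3$, cannot be smaller than $t^{2-o(1)}$. Replacing it by a polynomial in $t$ and $\Delta$ would bound
the M\"obius function of every finite lattice by a fixed power of its size.
\end{rem}

\begin{thebibliography}{99}

\bibitem{And} R. F. V. Anderson, \emph{The Weyl functional calculus}, J. Funct. Anal. 4 (1969), 240--267.

\bibitem{BES} D. Benko, T. Erd\'elyi and J. Szabados, \emph{The full Markov--Newman inequality for M\"untz
polynomials on positive intervals}, Proc. Amer. Math. Soc. 131 (2003), 2385--2391.

\bibitem{BCCF} M. Bernasconi, M. Castiglioni, A. Celli and G. Farina, \emph{A unifying framework for
quasi-polynomial optimization of fixed-degree polynomials}, arXiv:2607.25693.

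\bibitem{BGH} A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and
J. Vera, \emph{Optimal degree bounds for sum-of-squares representations}, arXiv:2610.24638.

\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{A sharp Bernstein-type inequality for exponential sums},
J. Reine Angew. Math. 476 (1996), 127--141.

\bibitem{CS} V. Chandrasekaran and P. Shah, \emph{Relative entropy relaxations for signomial optimization},
SIAM J. Optim. 26 (2016), 1147--1173.

\bibitem{DIW} M. Dressler, S. Iliman and T. de Wolff, \emph{An approach to constrained polynomial optimization via
nonnegative circuit polynomials and geometric programming}, arXiv:1602.06180.

\bibitem{GLM} M. Ghasemi, J. B. Lasserre and M. Marshall, \emph{Lower bounds on the global minimum of a
polynomial}, arXiv:1209.3049.

\bibitem{GM12} M. Ghasemi and M. Marshall, \emph{Lower bounds for polynomials using geometric programming},
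SIAM J. Optim. 22 (2012), 460--473.

\bibitem{GM} M. Ghasemi and M. Marshall, \emph{Lower bounds for a polynomial on a basic closed semialgebraic set
using geometric programming}, arXiv:1311.3726.

\bibitem{GM25} M. Ghasemi and M. Marshall, \emph{Lower bound for a polynomial on a product of hyperellipsoids using
geometric programming}, arXiv:2510.03105.

\bibitem{HRS} M. Hartz, S. Richter and O. M. Shalit, \emph{von Neumann's inequality for row contractive matrix
tuples}, Math. Z. 301 (2022), 3877--3894.

\bibitem{Has} J. H\aa stad, \emph{Some optimal inapproximability results}, J. ACM 48 (2001), 798--859.

\bibitem{HV} J. H\aa stad and S. Venkatesh, \emph{On the advantage over a random assignment}, Random Structures
Algorithms 25 (2004), 117--149.

\bibitem{Kh} A. Khajavirad, \emph{A polynomial-time solvable class of sparse box-constrained polynomial
optimization problems}, arXiv:2604.25033.

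\bibitem{KLMY} A. Knop, S. Lovett, S. McGuire and W. Yuan, \emph{Log-rank and lifting for AND-functions},
Proc. 53rd ACM Symposium on Theory of Computing, 2021.

\bibitem{Las} J. B. Lasserre, \emph{Global optimization with polynomials and the problem of moments},
SIAM J. Optim. 11 (2001), 796--817.

\bibitem{MCW} R. Murray, V. Chandrasekaran and A. Wierman, \emph{Signomial and polynomial optimization via relative
entropy and partial dualization}, arXiv:1907.00814.

\bibitem{Vit} R. A. Vitale, \emph{The Wills functional and Gaussian processes}, Ann. Probab. 24 (1996), 2172--2178.

\bibitem{Von} P. O. Vontobel, \emph{Counting in graph covers: a combinatorial characterization of the Bethe entropy
function}, IEEE Trans. Inform. Theory 59 (2013), 6018--6048.

\bibitem{WML} J. Wang, V. Magron and J. B. Lasserre, \emph{TSSOS: a moment-SOS hierarchy that exploits term
sparsity}, arXiv:1912.08899.

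\end{thebibliography}

\end{document}
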